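# The Price of Certainty in One-Shot Federated Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ clients hold the rows of a matrix with $d$ columns, and that a server receives only the sum of one message per client. The server must return a rank-$r$ factor whose squared Frobenius error is within $1+\epsilon$ of the optimum. Randomised power initialisation achieves this with high probability using $\tilde O(dr/\epsilon)$ bits. We prove that, with polynomially many clients, success with probability one requires $\tilde\Omega(\min\{d^2,dr/\epsilon^2\})$ bits. This is tight up to logarithmic factors. The bound allows arbitrary nonlinear, client-specific encoders and any decoder. In particular, Frequent Directions, which is deterministic and mergeable with $O(dr/\epsilon)$ numbers, has no additive counterpart of comparable size.

## 1. Notation

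We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The sum of the $r$ largest singular values is $\|\cdot\|_{(r)}$. For vectors, $|\cdot|$ is the Euclidean norm. Logarithms are natural unless indicated, and $c,C$ are positive absolute constants.

For a tensor $R_{ijkl}$, $\|R\|_{13|24}$ is the operator norm of the matrix with rows $(i,k)$ and columns $(j,l)$. Other splits are written likewise. The four splits that isolate one index give the *one-index norms*. Partial traces are denoted $\mathrm{Tr}_1$ and $\mathrm{Tr}_2$.

## 2. Introduction

Let $S$ be the vertical concatenation of local datasets $S^1,\dots,S^N$. Federated matrix factorisation seeks a shared $V\in\mathbb R^{d\times r}$ such that

$$\min_U\|S-UV^\top\|_F^2\le(1+\epsilon)\,\epsilon_{\min},\qquad \epsilon_{\min}:=\sum_{j>r}\sigma_j^2(S).\tag{MF}$$

Philippenko, Scaman and Massoulié (arXiv:2409.08771) compute $V$ by a randomised power initialisation in which every exchange is a secure aggregation. They show that one exchange can be enough when the noise is small. Their Frobenius bound holds in probability, and they raise the confidence to $P$ by drawing about $\log_2\frac1{1-P}$ independent sketches. This cost diverges as $P\to1$.

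Could a better encoding give certainty in one exchange at no extra cost? Without secure aggregation, deterministic summaries are as short as randomised ones. Moreover, secure aggregation lets each client run any local computation before the sum is taken. We show that the answer is nevertheless no.

Section 3 reviews earlier work, Section 4 states the results and Section 5 concludes. The longer proofs are in the supplementary material.

**Contributions.**

- We determine, up to logarithms, the message length needed to guarantee (MF) in one secure aggregation. Certainty costs a factor $1/\epsilon$, until the message is as long as the Gram matrix.
- We show on a closely related problem that nonlinear encoders beat all linear sketches by a factor $1/\epsilon$. Lower bounds for linear sketches therefore do not transfer automatically.
- We prove a width bound for arbitrary nonlinear features, from which the communication bound follows.

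## 3. Related Works

**Sketching.** Sign sketches with $O(r/\epsilon)$ columns capture a $(1+\epsilon)$-approximation (Clarkson and Woodruff, STOC 2009). Frequent Directions achieves (MF) deterministically with $O(dr/\epsilon)$ numbers (Ghashami, Liberty, Phillips and Woodruff, SIAM J. Comput. 2016). Its summaries are merged by an SVD, whereas secure aggregation returns a modular sum (Bonawitz et al., CCS 2017).

**Communication lower bounds.** The strongest earlier bound we know for unrestricted encoders is $\Omega(dr/\epsilon)$, from row-update streams (Woodruff, NeurIPS 2014). Frequent Directions shows that such streaming arguments cannot give $\epsilon^{-2}$. Kannan, Vempala and Woodruff (arXiv:1304.3162) bound the total communication of distributed low-rank approximation. Zhang, Wainwright and Jordan (arXiv:1502.01403) separate deterministic from randomised protocols for a different task, rank estimation.

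**Linear sketches.** The closest results concern linear measurements of $S^\top S$. Their accuracy is governed by Gelfand widths of the nuclear ball, which scale as $\sqrt{d/m}$ for $m$ measurements (Carl and Defant, 1997; Hinrichs, Prochno and Vybíral, Math. Ann. 2021). For vectors, deterministic $\epsilon^{-2}$ bounds are due to Ganguly (CSR 2008) and Nelson, Nguyen and Woodruff (Linear Algebra Appl. 2014). A secure aggregate need not be a function of $S^\top S$ at all, so these results do not cover it.

## 4. Protocols and Theoretical Analysis

### 4.1 One-Shot Protocols

Each $S^i$ is a $d\times d$ integer matrix with entries in $[-d^8,d^8]$. Zero rows are allowed. A *one-shot protocol* consists of a finite abelian group $\mathbb G$, encoders $f_1,\dots,f_N$ with values in $\mathbb G$, and a decoder mapping $\sum_if_i(S^i)$ to $V\in\mathbb R^{d\times r}$. All these maps are arbitrary and may use private or shared randomness.

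The *length* of the protocol is $\ell=\log_2|\mathbb G|$. We call the protocol *certain* if, for every input, (MF) holds with probability one.

Two upper bounds follow from known tools. Throughout, $0<\epsilon\le1$.

**Proposition 1.** *With a shared seed, length $O(dr\epsilon^{-1}\log(2/\delta)\log(Nd))$ gives (MF) with probability $1-\delta$.*

*Proof.* Let $\Omega$ be a shared sign matrix with $O(r\epsilon^{-1}\log(2/\delta))$ columns. Aggregate the integer matrix $Y=\sum_i(S^i)^\top S^i\Omega$. Let $\Pi$ project on the range of $S\Omega$. By Clarkson and Woodruff, with probability $1-\delta$ the rank-$r$ truncation of $\Pi S$ approximates $S$ with squared error at most $(1+\epsilon)\epsilon_{\min}$. Its row space is the leading eigenspace of the Nyström matrix $S^\top\Pi S=Y(\Omega^\top Y)^\dagger Y^\top$, which the server can compute. ∎

**Proposition 2.** *There is a certain protocol of length $O(\min\{d^2,dr\epsilon^{-2}\}\log(Nd))$.*

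### 4.2 Lower Bound on the Message Length

Our main result is that Proposition 2 is nearly optimal.

**Theorem 1.** *Let $d$ be larger than an absolute constant, $1\le r\le d/10$ and $N\ge d^{10}$. Every certain one-shot protocol has length*

$$\ell\ \ge\ c\,\min\Big\{d^2,\ \frac{dr}{\epsilon^2\log^7d}\Big\}.$$

Three comments are in order.

- **Tightness.** For polynomial $N$, the upper and lower bounds agree in $d$, $r$ and $\epsilon$ simultaneously, up to logarithms.
- **Size of the gap.** At $\epsilon=\sqrt{r/d}$, certainty takes $\tilde\Omega(d^2)$ bits, so aggregating full Gram matrices is essentially optimal. Success with probability $1-d^{-100}$ takes only $\tilde O(d^{3/2}r^{1/2})$ bits.
- **Scope.** The bound covers resampled sketches, local SVDs, local gradient descent, quantisation and error-correcting codes, in any combination that fits in one aggregation.

### 4.3 Handling Nonlinear Encoders

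The next example shows that nonlinearity is a real obstacle to proving Theorem 1.

**Proposition 3.** *Let $\epsilon\le1/16$, $k=\lceil\epsilon^{-2}\rceil$, $N\ge2k$ and $d\ge C\epsilon^{-1}\log k$. Each client holds a real $k\times d$ matrix with at most one nonzero row, of norm at most one. The server must always recover every row of the mean matrix within distance $\epsilon$. A common linear sketch needs $\Omega(d/\epsilon^2)$ coordinates, but a sum of nonlinear encodings needs only $O(d/\epsilon)$.*

We must therefore use the structure of (MF). Set $p=\lfloor d/2\rfloor$ and $D=pr$, and identify $\mathbb R^{p\times r}$ with $\mathbb R^D$. For $a,b\in\mathbb R^{p\times r}$, define

$$\chi(a,b)=\mathbf 1\{\|a\|_2,\|b\|_2\le3\sqrt p\},\qquad G(a,b)=\chi(a,b)\,ab^\top .$$

The matrix $G(a,b)$ will be the off-diagonal block of a client's Gram matrix.

**Theorem 2.** *Let $d$ be large, $r\le d/10$ and $1\le m\le p^2/256$. For every measurable $F:\mathbb R^D\times\mathbb R^D\to[-1,1]^m$, there is a signed measure $z$ of total variation at most*

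$$\Lambda:=C\log^3d\,\Big(1+\sqrt{m\log d/D}\Big)$$

*such that*

$$\Big\|\int F\,dz\Big\|_1\le d^{-10}\qquad\text{and}\qquad\Big\|\int G\,dz\Big\|_{(r)}\ge\frac D{10}.$$

The positive and negative parts of $z$ describe two populations of clients. The features barely distinguish them, yet their Gram matrices differ by a relative amount of order $1/\Lambda$ in the norm $\|\cdot\|_{(r)}$. Appendix C converts this into an exact collision in $\mathbb G$.

## 5. Conclusion

**Take-away 1.** In one secure aggregation, high probability costs $\tilde O(dr/\epsilon)$ bits and certainty costs $\tilde\Theta(\min\{d^2,dr/\epsilon^2\})$ bits.

**Take-away 2.** No amount of local computation replaces the randomness of power initialisation at equal message length.

**Drawback.** Theorem 1 improves on $\Omega(dr/\epsilon)$ only when $1/\epsilon$ exceeds a power of $\log d$, and it uses many clients. Some condition on $N$ is necessary, since the local summaries can be concatenated into $O(Ndr/\epsilon)$ numbers.

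We leave open the exact dependence on $N$, the effect of allowing $V$ many more than $r$ columns, and the cost of certainty with several rounds.

---

# Supplementary Material

## A. Classical Results

**Fact S1** (Davidson and Szarek, 2001). A standard Gaussian $p\times r$ matrix $a$ with $r\le p$ satisfies $\mathbb E\sigma_r(a)\ge\sqrt p-\sqrt r$ and $\mathbb P[\|a\|_2>\sqrt p+\sqrt r+t]\le e^{-t^2/2}$.

**Fact S2** (Tropp, Found. Comput. Math. 2012). For fixed $n_1\times n_2$ matrices $B_k$ and independent standard Gaussians $g_k$,

$$\Big\|\sum g_kB_k\Big\|_2\le t\max\Big\{\Big\|\sum B_kB_k^\top\Big\|_2,\Big\|\sum B_k^\top B_k\Big\|_2\Big\}^{1/2}$$

except with probability $(n_1+n_2)e^{-t^2/2}$. The two terms correspond to placing the index $k$ with the columns or with the rows.

**Fact S3** (Candès and Plan, IEEE Trans. Inf. Theory 2011). For $k\le d$, there is a linear map $\mathcal A$ on $\mathbb R^{d\times d}$ with $O(dk)$ outputs and coefficients $\pm1$ up to a common scale, such that $\frac12\|X\|_F\le|\mathcal AX|\le2\|X\|_F$ whenever $\operatorname{rank}X\le k$.

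**Fact S4** (Bernstein). A polynomial $q$ of degree at most $J$ satisfies $|q'(0)|\le2J\max_{[-1/2,1/2]}|q|$.

**Fact S5** (Kashin, 1977). With probability tending to one, a uniformly random $2d$-dimensional subspace of $\mathbb R^{3d}$ satisfies $\|y\|_1\ge c\sqrt d\,|y|$ for all its vectors $y$.

## B. Proof of Subsection 4.1

We prove Proposition 2. Let $A=S^\top S$ and $k=\lceil1600r/\epsilon^2\rceil$. If $k\ge d$, aggregate $A$. Otherwise, aggregate $\operatorname{Tr}A$ and the unscaled measurements of Fact S3. Each is an integer with $O(\log(Nd))$ bits. The server picks any $A'\succeq0$ with the same trace and measurements, and returns its $r$ leading eigenvectors.

Split the SVD of $Z=A-A'$ into consecutive rank-$k$ blocks $Z_0,Z_1,\dots$. Then $\sum_{j\ge1}\|Z_j\|_F\le\|Z\|_*/\sqrt k$. Since $\mathcal AZ=0$, we also have $\|Z_0\|_F\le4\sum_{j\ge1}\|Z_j\|_F$. Hence

$$\|Z\|_{(r)}\le\sqrt r\,\|Z\|_F\le5\sqrt{r/k}\,\|Z\|_*\le\tfrac\epsilon8\|Z\|_* .$$

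As $\operatorname{Tr}Z=0$, the norm $\|Z\|_*$ is twice the sum of the positive eigenvalues. As $Z\preceq A$, it is at most $2(\|Z\|_{(r)}+\epsilon_{\min})$. Thus $\|Z\|_{(r)}\le\epsilon\,\epsilon_{\min}/2$. Maximising $\operatorname{Tr}(A'P)$ instead of $\operatorname{Tr}(AP)$ over rank-$r$ projectors loses at most $2\|Z\|_{(r)}$, which gives (MF). ∎

## C. Proof of Subsection 4.2

We deduce Theorem 1 from Theorem 2.

**Step 0: reductions.** There are finitely many inputs, so some value of the randomness succeeds on all of them. Fix that value.

When $S$ has rank $r$, the output must span its row space. The inputs with nonzero rows $(I_r\ \ B)$, for $B\in\{0,1\}^{r\times(d-r)}$, therefore give

$$\ell\ge r(d-r).\tag{S1}$$

Let $m=\lfloor\ell\rfloor$. If $m>p^2/256$ we are done, so assume otherwise. Then $\Lambda=o(d)$.

By rescaling, we regard the admissible entries as multiples of $d^{-2}$ in $[-d^6,d^6]$. Write $[X]$ for the entrywise rounding of $X$ toward zero on this grid. For $x=(a,b)$, let $S(x)$ be the matrix $\chi(x)\,(a^\top\ \ b^\top)$, padded with zeros to size $d\times d$. It has rank at most $r$ and $\|S(x)\|_2^2\le18p$. Its Gram matrix has off-diagonal block $G(x)$. Set

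$$\varphi_i(x)=f_i([S(x)])-f_i(0).$$

**Step 1: from group elements to bounded features.** We use a standard notion from additive combinatorics. A list of group elements is *dissociated* if no nontrivial $\{-1,0,1\}$-combination of them vanishes. Its subset sums are then distinct, so it has at most $m$ elements.

Reserve client $N$ and let $L=d^7$. Choose disjoint sets of other clients $B_1,\dots,B_{L+1}$ in turn. At stage $t$, take a largest set $B_t$ of unused clients admitting points $(x_j)_{j\in B_t}$ for which $(\varphi_j(x_j))_{j\in B_t}$ is dissociated. Maximality gives the following property.

> (★) For every client $i<N$ outside $B_1\cup\dots\cup B_t$ and every $x$, the element $\varphi_i(x)$ is a $\{-1,0,1\}$-combination of $(\varphi_j(x_j))_{j\in B_t}$.

Let $g_1,\dots,g_m$ be the elements chosen for $B_{L+1}$, padded with zeros. Choose a set $I$ of $n=\lfloor d^{10}/2\rfloor$ unused clients. By (★), each $i\in I$ satisfies

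$$\varphi_i(x)=\sum_{k=1}^mF_i(x)_k\,g_k,\qquad F_i(x)\in\{-1,0,1\}^m.$$

We may take $F_i$ to depend only on $[S(x)]$, so it is measurable.

**Step 2: an exact collision.** Apply Theorem 2 to $F=\frac1n\sum_{i\in I}F_i$. Draw independent pairs $(s_i,x_i)_{i\in I}$, with $s_i\in\{-1,0,1\}$, such that $\mathbb E[s_ih(x_i)]=\Lambda^{-1}\int h\,dz$ for every bounded $h$. Put $y=\sum_{i\in I}s_iF_i(x_i)\in\mathbb Z^m$. Independence and $\|G\|_F\le9p\sqrt r$ give

$$\mathbb E\|y\|_1\le1+m\sqrt n,\qquad \mathbb E\Big\|\sum_{i\in I}s_iG(x_i)-\frac n\Lambda\int G\,dz\Big\|_{(r)}\le9D\sqrt n .$$

By Markov's inequality, we can fix an outcome where both quantities are at most three times these bounds. In particular, $\|y\|_1\le L$.

The element $\sum_{i\in I}s_i\varphi_i(x_i)=\sum_ky_kg_k$ is a sum of at most $L$ terms $\pm g_k$. By (★), each term can be cancelled by a different block among $B_1,\dots,B_L$. This assigns signs to at most $mL\le d^9$ more clients. All remaining signs are set to zero. We obtain

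$$\sum_{i<N}s_i\varphi_i(x_i)=0.\tag{S2}$$

Since $\Lambda=o(d)$, the matrix $\Gamma=\sum_{i<N}s_iG(x_i)$ satisfies

$$\|\Gamma\|_{(r)}\ge\frac{nD}{10\Lambda}-27D\sqrt n-9Dd^9\ge\frac{nD}{20\Lambda}.\tag{S3}$$

Define two inputs, labelled $+$ and $-$. In input $\pm$, client $i<N$ holds $[S(x_i)]$ if $s_i=\pm1$, and zero otherwise. By (S2), the two aggregates agree provided client $N$ holds the same matrix in both.

**Step 3: no factor suits both inputs.** Let $A_\pm$ be the two Gram matrices before rounding and without client $N$. Set $Z=A_+-A_-$ and $\bar A=(A_++A_-)/2$. At most $2n$ signs are nonzero, so $\|\bar A\|_2\le18pn$ and $\operatorname{Tr}\bar A\le18Dn$.

Let $U_1,U_2\in\mathbb R^{p\times r}$ contain the leading left and right singular vectors of $\Gamma$. Let $Q_\pm$ project on the columns of $\binom{U_1}{\pm U_2}$, padded with a zero row if $d$ is odd. Then $Q=Q_++Q_-$ is a projector of rank $2r$, and

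$$\operatorname{Tr}\big(Z(Q_+-Q_-)\big)=2\|\Gamma\|_{(r)}.$$

With $\lambda=36pn$, define

$$M=\lambda Q+2(I_d-Q)\bar A(I_d-Q).$$

Since $\bar A\preceq2Q\bar AQ+2(I_d-Q)\bar A(I_d-Q)$, we have $\bar A\preceq M\preceq\lambda I_d$. Also $\operatorname{Tr}M\le108Dn$. Give client $N$ the matrix $[(M-\bar A)^{1/2}]$, whose entries are at most $\sqrt\lambda\le d^6$ in absolute value.

Let $M_\pm$ be the Gram matrices of the two complete inputs. Rounding a matrix $X$ does not increase $\|X\|_F$, and changes $X^\top X$ by at most $2\|X\|_F/d$ in nuclear norm. Therefore

$$\|M_\pm-(M\pm Z/2)\|_*\le\eta:=40nD/d,\qquad\operatorname{Tr}(M_++M_-)\le216Dn.$$

The server returns the same $V$ on both inputs. Let $P$ project on its columns. By (MF), $\operatorname{Tr}(M_\pm(Q_\pm-P))\le\epsilon\operatorname{Tr}M_\pm$. Add these two inequalities and use $\operatorname{Tr}(MQ)=2r\lambda\ge2\operatorname{Tr}(MP)$. This gives

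$$\|\Gamma\|_{(r)}-2\eta\le216\,\epsilon Dn.$$

By (S3) and $\Lambda=o(d)$, we conclude that $\epsilon\Lambda\ge10^{-4}$.

If $\epsilon\le c_0/\log^3d$ for a small absolute $c_0$, the definition of $\Lambda$ now gives $m\ge cD/(\epsilon^2\log^7d)$. For larger $\epsilon$, the claimed bound follows from (S1). ∎

## D. Proof of Subsection 4.3

### D.1 Proof of Theorem 2

For a bounded function $h$ and independent standard Gaussians $a,b\in\mathbb R^D$, let

$$\hat h=\mathbb E[h(a,b)\,a\otimes b].$$

Bessel's inequality gives $|\hat h|\le\|h\|_\infty$.

The plan is to construct a random tensor nearly orthogonal to all the $\hat F_k$, and to write it as an average of rank-one tensors of small total weight. We arrange that each rank-one term comes from an exactly Gaussian pair. This is what allows a smoothing step to remove the nonlinear part of $F$.

**Step 1: a well-spread correction.** Let $\mathcal F=\sum_{k\le m}\hat F_k\hat F_k^\top$, an operator on $\mathbb R^D\otimes\mathbb R^D$. Its rank and trace are at most $m$. Set

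$$\gamma=d^{50},\qquad K^2=1024\,m\log(1+\gamma)/D.$$

Choose orthogonal projectors $\Pi_1,\Pi_2$ on $\mathbb R^D$ that minimise

$$\log\det(I+\gamma\Pi\mathcal F\Pi)+K^2(\operatorname{corank}\Pi_1+\operatorname{corank}\Pi_2),\qquad\Pi=\Pi_1\otimes\Pi_2 .$$

The value at $\Pi_1=\Pi_2=I$ is at most $m\log(1+\gamma)$, so each corank is at most $D/1024$. Define

$$R=I-(I+\gamma\Pi\mathcal F\Pi)^{-1},\qquad T=\Pi-R=\Pi(I+\gamma\Pi\mathcal F\Pi)^{-1}.$$

Then $0\preceq R\preceq\Pi$ and $\operatorname{rank}R\le m$. Since $s/(1+\gamma s)^2\le1/\gamma$ for $s\ge0$,

$$\sum_k|T\hat F_k|^2=\operatorname{Tr}(T\mathcal FT)\le m/\gamma.\tag{S4}$$

We claim that all one-index norms of $R$ are at most $K$. Take a unit vector $e$ in the range of $\Pi_1$, and let $R_E$ be the compression of $R$ to $E=e\otimes\operatorname{range}\Pi_2$. By Jacobi's identity for complementary minors, removing $e$ from $\Pi_1$ changes the log-determinant by

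$$\log\det(I-R_E)\le-\operatorname{Tr}R_E=-e^\top(\mathrm{Tr}_2R)e .$$

The penalty increases by $K^2$, so minimality forces $\mathrm{Tr}_2R\preceq K^2I$. The same holds for $\mathrm{Tr}_1R$. The squared one-index norms equal $\|\mathrm{Tr}_1R^2\|_2$ or $\|\mathrm{Tr}_2R^2\|_2$, and $R^2\preceq R$. This proves the claim.

**Step 2: splitting the correction.**

**Lemma S1.** *Suppose that $\|R\|_{12|34}\le1$ and that all one-index norms of $R$ are at most $K$. Then $R=R'+R''$, where both parts have one-index norms at most $K$ and $12|34$ norm at most $K+1$, and*

$$\|R'\|_{14|23}\le K,\qquad\|R''\|_{13|24}\le K.$$

The statement was suggested by weak monotonicity of quantum entropy (Lieb and Ruskai, 1973), but the proof is direct.

*Proof.* Take the SVD across $14|23$:

$$R_{ijkl}=\sum_s\sigma_s\,(X_s)_{il}\,(Y_s)_{jk}.$$

Let $R'$ collect the terms with $\sigma_s\le K$, and $R''$ the others. The squared one-index norms of $R$ are the operator norms of

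$$\sum\sigma_s^2X_sX_s^\top,\quad\sum\sigma_s^2X_s^\top X_s,\quad\sum\sigma_s^2Y_sY_s^\top,\quad\sum\sigma_s^2Y_s^\top Y_s.$$

Dropping terms cannot increase them.

Up to a column permutation, the $12|34$ matrix of $R''$ is $\sum_{\sigma_s>K}\sigma_s(X_s\otimes I)(I\otimes Y_s)$. The operator Cauchy–Schwarz inequality and $\sigma_s\le\sigma_s^2/K$ bound its norm by

$$\Big\|\sum_{\sigma_s>K}\sigma_sX_sX_s^\top\Big\|_2^{1/2}\Big\|\sum_{\sigma_s>K}\sigma_sY_s^\top Y_s\Big\|_2^{1/2}\le K.$$

Replacing $Y_s$ by $Y_s^\top$ gives $\|R''\|_{13|24}\le K$. Finally, $\|R'\|_{12|34}\le1+K$ by the triangle inequality. ∎

**Step 3: representation by Gaussian pairs.** Let $u,v,a,g,g'$ be independent standard Gaussians in $\mathbb R^D$. Define the $D\times D$ matrices

$$W'_{jl}=\sum_{i,k}R'_{ijkl}\,a_iu_k,\qquad W''_{jk}=\sum_{i,l}R''_{ijkl}\,a_iv_l .$$

Averaging over $a$ gives

$$R(u\otimes v)=\mathbb E\big[a\otimes(W'v+W''u)\,\big|\,u,v\big].\tag{S5}$$

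We bound these matrices by iterating Fact S2, following Haagerup and Pisier (Duke Math. J. 1993). For $W'$, apply it once in $a$, and then in $u$ to each of the two resulting matrices. The splits of $R'$ that appear are

$$123|4,\qquad12|34,\qquad23|14,\qquad2|134.$$

For $W''$, the splits of $R''$ are $124|3$, $12|34$, $24|13$ and $2|134$. Lemma S1 bounds all eight norms by $K+1$. Thus each of $\|W'\|_2$ and $\|W''\|_2$ is at most

$$H:=(K+1)t^2,$$

except with probability $6D^2e^{-t^2/2}$. Take $t^2=C_1\log d$ for a large absolute constant $C_1$.

Set $\bar W'=W'/H$ if $\|W'\|_2\le H$, and $\bar W'=0$ otherwise. Define $\bar W''$ in the same way. Consider the pairs

$$\begin{aligned}(a_0,b_0)&=\big(\Pi_1u+(I-\Pi_1)g,\ \ \Pi_2v+(I-\Pi_2)g'\big),\\(a_1,b_1)&=\big(a,\ \ -\bar W'v+(I-\bar W'\bar W'^\top)^{1/2}g\big),\\(a_2,b_2)&=\big(a,\ \ -\bar W''u+(I-\bar W''\bar W''^\top)^{1/2}g\big).\end{aligned}$$

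Each pair is standard Gaussian in $\mathbb R^{2D}$. This is clear for the first. For the others, $b_1$ is standard Gaussian conditionally on $(a,u)$, and $b_2$ is standard Gaussian conditionally on $(a,v)$.

With weights $\omega_0=1$ and $\omega_1=\omega_2=H$, equation (S5) yields

$$\sum_{j=0}^2\omega_j\,\mathbb E[a_j\otimes b_j\mid u,v]=T(u\otimes v)+\Delta,\tag{S6}$$

where $\Delta$ comes from the two exceptional events. Both $|W'v|$ and $|W''u|$ are at most $(K+1)|a||u||v|$. For large $C_1$, Cauchy–Schwarz therefore gives

$$\mathbb E|\Delta|\le2\sqrt3\,(K+1)D^2\big(6D^2e^{-t^2/2}\big)^{1/2}\le d^{-31}.$$

**Step 4: removing the nonlinearity.** This step adapts Pisier's proof of the logarithmic bound on the Rademacher projection (1980). Let $J=\lceil C_1\log d\rceil$. By Fact S4 and Hahn–Banach, there is a signed measure $w$ on $[-1/2,1/2]$, of total variation at most $2J$, with $\int q\,dw=q'(0)$ whenever $\deg q\le J$. Its moments satisfy $\mu_1=1$ and $|\mu_k|\le2J2^{-J}$ for $k\ne1$.

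With fresh standard Gaussians $\xi,\xi'$, define

$$\tilde h(a,b)=\iint\mathbb E\,h\big(\rho a+\sqrt{1-\rho^2}\,\xi,\ \rho'b+\sqrt{1-\rho'^2}\,\xi'\big)\,dw(\rho)\,dw(\rho').$$

This operation multiplies the Hermite component of bidegree $(k,l)$ by $\mu_k\mu_l$. Hence, in Gaussian $L^2$,

$$\big\|\tilde h(a,b)-\langle\hat h,a\otimes b\rangle\big\|_{L^2}\le2J2^{-J}\|h\|_\infty.\tag{S7}$$

For each $(u,v)$, define a signed measure by

$$\int h\,dz_{u,v}=\sum_{j=0}^2\omega_j\,\mathbb E[\tilde h(a_j,b_j)\mid u,v].$$

Its total variation is at most $4J^2(1+2H)\le\Lambda$. Each pair is standard Gaussian, so (S7) applies to it. Together with (S6), this shows that every bounded $h$ satisfies

$$\mathbb E\Big|\int h\,dz_{u,v}-\langle\hat h,T(u\otimes v)\rangle\Big|\le d^{-30}\|h\|_\infty.\tag{S8}$$

**Step 5: choosing $(u,v)$.** The vector $u\otimes v$ has identity covariance and $T$ is symmetric. Thus (S4) and (S8) give

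$$\mathbb E\Big\|\int F\,dz_{u,v}\Big\|_1\le m\gamma^{-1/2}+md^{-30}\le d^{-20}.\tag{S9}$$

Let $\mathcal C$ be the linear map with $\mathcal C(a\otimes b)=ab^\top\in\mathbb R^{p\times p}$. It satisfies $\|\mathcal CX\|_F\le\sqrt r\,|X|$. Invariance under signed permutations of rows and columns gives

$$\mathbb E\big[a\otimes a\ \mathbf 1\{\|a\|_2\le3\sqrt p\}\big]=\theta I_D,$$

and $\theta\to1$ by Fact S1. Consequently $\langle\hat G_{ij},X\rangle=\theta^2(\mathcal CX)_{ij}$ for every tensor $X$.

Now $\mathcal CT(u\otimes v)=(\Pi_1u)(\Pi_2v)^\top-\mathcal CR(u\otimes v)$. We use, in order, $r\le p/4$, the corank bounds, and $m\le p^2/256$:

$$\begin{aligned}\mathbb E\|uv^\top\|_{(r)}&\ge r(\sqrt p-\sqrt r)^2\ge D/4,\\\mathbb E\|uv^\top-(\Pi_1u)(\Pi_2v)^\top\|_*&\le2\sqrt{D/1024}\,\sqrt D=D/16,\\\mathbb E\|\mathcal CR(u\otimes v)\|_{(r)}&\le r\sqrt{\operatorname{Tr}R^2}\le r\sqrt m\le D/16 .\end{aligned}$$

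So $\mathbb E\|\mathcal CT(u\otimes v)\|_{(r)}\ge D/8$. Applying (S8) to the $p^2$ entries of $G$, each bounded by $9p$, gives for large $d$

$$\mathbb E\Big\|\int G\,dz_{u,v}\Big\|_{(r)}\ge D/9 .$$

This norm never exceeds $9D\Lambda$. By (S9), the event $\|\int F\,dz_{u,v}\|_1>d^{-10}$ has probability at most $d^{-10}$, so it contributes $o(D)$ to the expectation. Some $(u,v)$ outside this event therefore gives a norm of at least $D/10$. ∎

### D.2 Proof of Proposition 3

**Linear sketches.** Let $P$ project on the span of the $m$ measurements, and assume $m\le kd/4$, since otherwise we are done. Some matrix unit $X$ has $\|PX\|_F^2\le m/(kd)$. Then $Z=X-PX$ has zero sketch and a row of norm at least $1/2$. Its row norms sum to at most $\mu=1+\sqrt{m/d}$.

Since $N\ge2k$, the matrix $Z/(2\mu)$ is the mean of admissible inputs. It cannot be distinguished from zero, so $2\epsilon\ge1/(4\mu)$. This gives $m\ge d/(256\epsilon^2)$.

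**Nonlinear encoders.** By Fact S5, there is an orthogonal decomposition $\mathbb R^{3d}=E_0\oplus E_1\oplus E_2$ into $d$-dimensional spaces such that $\|y\|_1\ge c\sqrt d\,|y|$ on both $E_0\oplus E_1$ and $E_0\oplus E_2$. Identify $\mathbb R^d$ with $E_0$.

By Hahn–Banach, any $b,e$ in the unit ball of $E_0$ have lifts $b'\in b+E_1$ and $e''\in e+E_2$ whose coordinates are at most $1/(c\sqrt d)$ in absolute value. These lifts satisfy $\langle b',e''\rangle=\langle b,e\rangle$.

Let $q=\lceil12/(c^2\epsilon)\rceil$. Choose words $w_1,\dots,w_k\in\{1,\dots,q\}^{3d}$ that pairwise agree in at most $6d/q$ positions. They exist because random words fail with probability at most $k^2e^{-d/q}<1$.

A client holding $b$ in row $j$ writes $b'_t$ in cell $(t,w_j(t))$ of an otherwise zero $3d\times q$ table. From the mean table $Y$, the server forms

$$\sum_te''_t\,Y_{t,w_j(t)}.$$

Clients using row $j$ contribute exactly $\langle b,e\rangle/N$. Every other client contributes at most $6/(c^2qN)$ in absolute value. The server thus knows the inner product of each mean row with every unit vector to within $\epsilon/2$. Any vector consistent with these estimates is within $\epsilon$ of that row. ∎
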